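# An Exact Criterion for Cost Recovery in Hamilton–Jacobi Theory with Fully Convex Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an autonomous, fully convex Lagrangian satisfying the growth conditions of Rockafellar and Wolenski. Goebel and Rockafellar showed that a convex initial cost can be recovered from the value function at a later time if no Hamiltonian trajectory escapes to infinity. We prove that all proper, lsc, convex costs can be recovered if and only if the initial points of persisting trajectories are dense in every translate of an explicit subspace. In dimension one, this is equivalent to the absence of escape. In each higher dimension, there is a smooth Lagrangian for which recovery holds although almost every trajectory escapes in finite time.

## 1 Introduction

A Lagrangian $L:\mathbb R^n\times\mathbb R^n\to\overline{\mathbb R}$ carries an initial cost $f$ forward in time through the value function

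$$V(\tau,\xi)=\inf\Big\{f(x(0))+\int_0^\tau L(x(t),\dot x(t))\,dt\ \Big|\ x(\tau)=\xi\Big\},\tag{1}$$

the arcs $x$ being absolutely continuous. We write $S_\tau f=V(\tau,\cdot)$. Throughout, $L$ is jointly convex and satisfies Assumption 2.1, and costs belong to the class $\mathcal F$ of proper, lsc, convex functions on $\mathbb R^n$. Our purpose is to determine which Lagrangians obey, for $\tau>0$, the cancellation rule

$$S_\tau f=S_\tau g\quad\Longrightarrow\quad f=g.\tag{2}$$

If $L$ does not depend on the state, $S_\tau$ is an inf-convolution and (2) is classical; see Zagrodny [12]. For general $L$, Goebel and Rockafellar [6, Theorem 3.2] obtained (2) from the recovery formula

$$f^*(\eta)=\sup_\xi\{K(\tau,\xi,\eta)-V(\tau,\xi)\},\tag{3}$$

where $K$ is the dualizing kernel of Rockafellar and Wolenski [11]. They proved (3) assuming that no Hamiltonian trajectory escapes to infinity on $[0,\tau]$. They also gave a one-dimensional example in which escape destroys (2).

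Misztela and Plaskacz [7] later reconstructed finite convex costs as backward viscosity solutions, for concave-convex Hamiltonians. Their framework rests on global Lipschitz-type bounds, which exclude escape. The set of all initial data, convex or not, leading to a given profile has been described in other settings in [2], [3], [5]. To our knowledge, the absence of escape has remained the weakest stated hypothesis for (2) and (3) in the fully convex setting.

We replace it by a necessary and sufficient condition. Let $D_\tau\subset\mathbb R^{2n}$ be the set of points from which *at least one* Hamiltonian trajectory exists on $[0,\tau]$. The domains of $L$ and $L^*$ determine two subspaces $U$ and $W$ of $\mathbb R^n$. Theorem 3.2 states that (2) and (3) are each equivalent to

$$D_\tau\ \text{ is dense in every translate of }\ U\times W,\tag{4}$$

and that this property does not depend on $\tau$. Neither smoothness nor uniqueness of trajectories is assumed.

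If $L$ is finite and has bounded level sets, (4) just says that $D_\tau$ is dense. If $L$ comes from a control system $\dot x=Ax+Bu$ with a finite running cost and a control set with nonempty interior, then $U$ is the controllable subspace of $(A,B)$.

Section 2 collects the background, and Section 3 proves the criterion. Section 4 compares it with the hypothesis of [6]. The two are equivalent when $n=1$. For each $n\ge2$, however, we construct a $C^\infty$ Lagrangian $\frac12|v|^2+\Phi(x)$ for which (3) holds for all costs and all times, while Lebesgue-almost every trajectory escapes in finite time.

## 2 Dualizing kernel and the conjugacy gap

Our standing hypotheses are those of [6], [10], [11].

**Assumption 2.1** (basic assumptions).

- (A1) $L$ is proper, lsc and convex on $\mathbb R^n\times\mathbb R^n$.
- (A2) For some $\rho$ and every $x$, there is $v$ with $L(x,v)<\infty$ and $|v|\le\rho(1+|x|)$.
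- (A3) $L(x,v)\ge\theta(\max\{0,|v|-\alpha|x|\})-\beta|x|$ for some constants $\alpha,\beta$ and some proper nondecreasing $\theta$ on $[0,\infty)$ with $\theta(s)/s\to\infty$ as $s\to\infty$.

The Hamiltonian $H(x,y)=\sup_v\{\langle y,v\rangle-L(x,v)\}$ is then finite, concave in $x$ and convex in $y$. Hamiltonian trajectories are the locally absolutely continuous solutions of

$$\dot x\in\partial_yH(x,y),\qquad-\dot y\in\tilde\partial_xH(x,y),\tag{5}$$

where $\tilde\partial$ is the subdifferential in the concave sense. A trajectory on $[0,T)$, $T<\infty$, *escapes* if it is unbounded.

We use the following facts from [9]. A local trajectory starts from every point, and bounded trajectories can be continued. The function $H$ is constant along each trajectory. For any two trajectories, $\langle x_1-x_2,y_1-y_2\rangle$ is nondecreasing.

Let $\delta_a$ be the indicator function of $\{a\}$. The fundamental and dualizing kernels are

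$$E(\tau,a,\cdot)=S_\tau\delta_a,\qquad K(\tau,\cdot,b)=S_\tau\langle\cdot,b\rangle .$$

The next theorem is due to Rockafellar and Wolenski [10], [11].

**Theorem 2.2** (envelopes, duality and characteristics). *Let $f\in\mathcal F$ and $\tau>0$.*

*(a) The operators $S_t$ map $\mathcal F$ into itself, and $S_{s+t}=S_sS_t$. The kernel $K(\tau,\xi,\eta)$ is finite, convex in $\xi$ and concave in $\eta$, and*

$$S_\tau f(\xi)=\inf_a\{f(a)+E(\tau,a,\xi)\}=\sup_b\{K(\tau,\xi,b)-f^*(b)\}.\tag{6}$$

*(b) The dual Lagrangian $\tilde L(y,w)=L^*(w,y)$ satisfies Assumption 2.1. Its Hamiltonian is $\tilde H(y,x)=-H(x,y)$, and its operators $\tilde S_\tau$ satisfy $(S_\tau f)^*=\tilde S_\tau f^*$.*

*(c) The graph of $\partial(S_\tau f)$ consists of the endpoints of the Hamiltonian trajectories on $[0,\tau]$ that start in $\operatorname{gph}\partial f$.*

*(d) A Hamiltonian trajectory on $[0,\tau]$ leads from $(a,b)$ to $(\xi,\eta')$ if and only if $\eta'\in\partial_\xi K(\tau,\xi,b)$ and $a\in\tilde\partial_\eta K(\tau,\xi,b)$.*

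Define the *conjugacy gap*

$$\Gamma_\tau(a,b;\xi)=E(\tau,a,\xi)+\langle a,b\rangle-K(\tau,\xi,b).$$

**Lemma 2.3** (zeros of the gap). *Let $f,g\in\mathcal F$.*

*(a) $\Gamma_\tau\ge0$. Moreover, $\Gamma_\tau(a,b;\xi)=0$ if and only if some Hamiltonian trajectory on $[0,\tau]$ starts at $(a,b)$ and has $x(\tau)=\xi$.*

*(b) If $S_\tau f\ge S_\tau g$, then $f(a)+g^*(b)\ge\langle a,b\rangle$ for all $(a,b)\in D_\tau$.*

*(c) If $\Gamma_\tau(a,b;\xi)=0$ and $b\in\partial f(a)$, then $S_\tau f(\xi)=f(a)+E(\tau,a,\xi)$.*

**Proof.** By (6), $E(\tau,a,\xi)=\sup_\eta\{K(\tau,\xi,\eta)-\langle a,\eta\rangle\}$. Hence the gap is nonnegative, and it vanishes exactly when $a\in\tilde\partial_\eta K(\tau,\xi,b)$. Since $\partial_\xi K$ is never empty, (a) follows from Theorem 2.2(d).

If $\Gamma_\tau(a,b;\xi)=0$, then $E(\tau,a,\xi)$ is finite. If also $S_\tau f\ge S_\tau g$, then (6) gives

$$f(a)+E(\tau,a,\xi)\ \ge\ S_\tau f(\xi)\ \ge\ S_\tau g(\xi)\ \ge\ E(\tau,a,\xi)+\langle a,b\rangle-g^*(b).$$

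This proves (b). When $g=f$ and $b\in\partial f(a)$, the two ends are equal, which proves (c). □

In these terms, the argument of [6] produces a zero of $\Gamma_\tau(a,b;\cdot)$ for every $(a,b)$. We will show that under (4) its infimum is zero even when it is not attained.

## 3 Cost recovery via dense families of trajectories

By (A2), $\operatorname{dom}L$ projects onto the whole $x$-space. Hence

$$\operatorname{aff}\operatorname{dom}L=\{(x,v)\mid v-Ax-c\in U_0\}$$

for some matrix $A$, vector $c$ and subspace $U_0$. Set

$$U=U_0+AU_0+\dots+A^{n-1}U_0,$$

and let $W$ be obtained from $\tilde L$ in the same way. We call the translates of $U\times W$ *leaves*.

If $\operatorname{dom}L$ has nonempty interior, then $U=\mathbb R^n$. If $L$ has bounded level sets, then $0\in\operatorname{int}\operatorname{dom}L^*$, so $W=\mathbb R^n$. The following lemma shows, in particular, that $U$ and $W$ do not depend on the choices made.

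**Lemma 3.1** (reachable and invariant directions).

*(a) Given $a$ and $b$, for all small $t>0$ the affine hulls of $\operatorname{dom}S_t\delta_a$ and $\operatorname{dom}\tilde S_t\delta_b$ are translates of $U$ and $W$, respectively.*

*(b) $D_\tau+(W^\perp\times U^\perp)=D_\tau$ for every $\tau>0$.*

**Proof.** An arc of finite cost satisfies $\dot x-Ax-c\in U_0$ almost everywhere. Since $AU\subset U$, variation of constants gives

$$E(t,a,\xi)<\infty\quad\Longrightarrow\quad\xi-e^{tA}a-\int_0^te^{sA}c\,ds\in U.\tag{7}$$

Thus $\operatorname{dom}S_t\delta_a$ lies in a translate of $U$.

The relative interior of $\operatorname{dom}L$ also projects onto the $x$-space [8, Theorem 6.6], so it contains a point $(a,v_0)$. Near this point, $L$ is bounded on $\operatorname{aff}\operatorname{dom}L$. Hence there is $\varepsilon>0$ such that, for $t\le\varepsilon$ and every continuous $\omega:[0,t]\to U_0$ with $|\omega|\le\varepsilon$, the solution of

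$$\dot x=v_0+A(x-a)+\omega,\qquad x(0)=a,$$

has finite cost. Its endpoint is a fixed vector plus $\int_0^te^{(t-s)A}\omega(s)\,ds$. By Kalman's classical argument, these integrals span $U$: a vector is orthogonal to all of them exactly when it is orthogonal to $e^{sA}U_0$ for all $s\in[0,t]$, that is, to $U$. The same reasoning applies to $\tilde L$, and (a) follows.

For (b), let $\Gamma_\tau(a,b;\xi)=0$ and $q\in U^\perp$. By (7), every $a'$ with $E(\tau,a',\xi)<\infty$ lies in $a+e^{-\tau A}U=a+U$. Therefore

$$K(\tau,\xi,b+q)=\inf_{a'}\{\langle a',b+q\rangle+E(\tau,a',\xi)\}=K(\tau,\xi,b)+\langle a,q\rangle ,$$

so $\Gamma_\tau(a,b+q;\xi)=0$. By Lemma 2.3(a), $D_\tau$ is invariant under translation by $\{0\}\times U^\perp$. The trajectories of $\tilde H$ are those of $H$ with the two components exchanged. Applying the result to $\tilde L$ gives invariance under $W^\perp\times\{0\}$. □

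**Theorem 3.2** (exact criterion for recovery). *Under Assumption 2.1, the following are equivalent for each $\tau>0$.*

*(a) $D_\tau\cap\Lambda$ is dense in $\Lambda$ for every leaf $\Lambda$.*

*(b) Formula (3) holds for all $f\in\mathcal F$ and all $\eta$.*

*(c) For all $f\in\mathcal F$ and all $a$,*

$$f(a)=\sup\{V(\tau,\xi)-E(\tau,a,\xi)\mid E(\tau,a,\xi)<\infty\}.$$

*(d) For $f,g\in\mathcal F$, $S_\tau f\ge S_\tau g$ implies $f\ge g$.*

*(e) For $f,g\in\mathcal F$, $S_\tau f=S_\tau g$ implies $f=g$.*

*If these statements hold for one $\tau>0$, they hold for all $\tau>0$.*

**Proof.** *(a) implies (b) and (c).* We first show that

$$\inf_\xi\Gamma_\tau(a,b;\xi)=0\quad\text{for all }(a,b).\tag{8}$$

The infimum $\gamma$ is finite, because $S_\tau\delta_a$ is proper. Suppose that $\gamma>0$, and put $g=\langle\cdot-a,b\rangle+\gamma$. The definition of $\gamma$ gives $S_\tau\delta_a\ge S_\tau g$.

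Choose $t\in(0,\tau)$ so small that Lemma 3.1(a) applies and that some Hamiltonian trajectory on $[0,t]$ starts at $(a,b)$. Let $(\bar x,\bar y)$ be its endpoint, and set

$$u=S_t\delta_a,\qquad w=S_tg,\qquad\Theta(x,y)=u(x)+w^*(y)-\langle x,y\rangle .$$

Since $S_{\tau-t}u\ge S_{\tau-t}w$, Lemma 2.3(b) shows that

$$\Theta\ge0\quad\text{on } D_{\tau-t},\ \text{and hence on } D_\tau.\tag{9}$$

On the other hand, $\Gamma_t(a,b;\bar x)=0$, which means that $u(\bar x)=w(\bar x)-\gamma$. Also $\bar y\in\partial w(\bar x)$, by Theorem 2.2(c). Hence $\Theta(\bar x,\bar y)=-\gamma<0$.

By Theorem 2.2(b), $w^*$ differs from $\tilde S_t\delta_b$ by a constant. Lemma 3.1(a) therefore identifies the affine hull of $\operatorname{dom}u\times\operatorname{dom}w^*$ with the leaf $\Lambda$ through $(\bar x,\bar y)$. Move from $(\bar x,\bar y)$ along a segment toward a relative interior point of this product. By convexity of $u$ and $w^*$, the function $\Theta$ stays negative on an initial piece of the segment. So it is negative at a relative interior point, where it is continuous relative to $\Lambda$. Thus $\Theta<0$ on a nonempty relatively open subset of $\Lambda$. By (a), that subset meets $D_\tau$, contradicting (9). This proves (8).

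For $a\in\operatorname{dom}f$, (6) gives

$$f^*(\eta)\ \ge\ K(\tau,\xi,\eta)-V(\tau,\xi)\ \ge\ \langle a,\eta\rangle-f(a)-\Gamma_\tau(a,\eta;\xi).$$

Take the supremum over $\xi$, using (8), and then over $a$. This yields (b). Similarly, for any $a$, for $b\in\operatorname{dom}f^*$, and for $\xi$ with $E(\tau,a,\xi)<\infty$,

$$f(a)\ \ge\ V(\tau,\xi)-E(\tau,a,\xi)\ \ge\ \langle a,b\rangle-f^*(b)-\Gamma_\tau(a,b;\xi).$$

Suprema over $\xi$ and $b$ yield (c), since $f^{**}=f$.

*Each of (b), (c) implies (d), and (d) implies (e).* This is immediate.

*(e) implies (a).* We alter a cost only where no trajectory persists, an idea taken from [6, Example 3.5]. If (a) fails, then $D_\tau$ misses $(a,b)+N$ for some $(a,b)$ and some neighborhood $N$ of $0$ in $U\times W$. By Lemma 3.1(b), it also misses $(a,b)+N'$, where $N'=N+(W^\perp\times U^\perp)$. The set $N'$ is a neighborhood of $0$ in $(U+W^\perp)\times(W+U^\perp)$.

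Consider the orthogonal decomposition $\mathbb R^n=Z\oplus Z_1\oplus Z_2$, where

$$Z_1=U\cap W^\perp,\qquad Z_2=W\cap U^\perp,\qquad Z=(U+W^\perp)\cap(W+U^\perp).$$

The set $N'$ contains a neighborhood of $0$ in $Z\times Z$ and is invariant under translation by $Z_1\times Z_2$. So there is $\varepsilon>0$ such that

$$(a+z+z_1,\ b+z'+z_2)\notin D_\tau\quad\text{if } z,z'\in Z,\ \ |z|,|z'|\le\varepsilon,\ \ z_i\in Z_i.\tag{10}$$

On $Z$, let $h_1(z)=\frac12|z|^2$ and $h_2(z)=\frac12\max\{|z|^2,\varepsilon^2\}$. Writing $x=a+z+z_1+z_2$, define

$$f_i(x)=\langle b,x\rangle+h_i(z)+\delta_0(z_2),\qquad i=1,2.$$

These functions belong to $\mathcal F$ and differ at $a$. The graph of $\partial f_i$ consists of the points $(a+z+z_1,b+z'+z_2)$ with $z'\in\partial h_i(z)$ and with $z_1\in Z_1$, $z_2\in Z_2$ arbitrary.

If $|z|\le\varepsilon$, then $|z'|\le\varepsilon$, and the point lies outside $D_\tau$ by (10). Where $|z|>\varepsilon$, the functions $f_1$, $f_2$ and their subdifferentials agree. Thus both graphs meet $D_\tau$ in the same set $G$.

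By Theorem 2.2(c), $S_\tau f_1$ and $S_\tau f_2$ have the same subdifferential, so they differ by a constant [8, Theorem 24.9]. That subdifferential has a nonempty graph, so there is a point $(x,y)\in G$. Choose $\xi$ with $\Gamma_\tau(x,y;\xi)=0$. Since $f_1(x)=f_2(x)$, Lemma 2.3(c) gives $S_\tau f_1(\xi)=S_\tau f_2(\xi)<\infty$. Hence $S_\tau f_1=S_\tau f_2$, and (e) fails.

*Independence of $\tau$.* If $S_\tau$ is injective on $\mathcal F$, so is $S_{k\tau}$ for every positive integer $k$. Given $t>0$, take $k\tau>t$. The identity $S_{k\tau}=S_{k\tau-t}S_t$ shows that $S_t$ is injective. □

We say that $L$ has the *recovery property* when the statements of Theorem 3.2 hold.

**Corollary 3.3** (generic persistence). *Suppose that $H$ has a locally Lipschitz gradient. Then $L$ has the recovery property if and only if the initial points of escaping trajectories form a meager subset of every leaf.*

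**Proof.** Trajectories are unique and each $D_\tau$ is open. The set in question is the complement of $\bigcap_{k\ge1}D_k$. Apply Theorem 3.2 and Baire's theorem in each leaf. □

Density in the whole space also has an exact meaning, whatever $U$ and $W$ are. Recall that $f$ is coercive if $f(x)/|x|\to\infty$ as $|x|\to\infty$.

**Corollary 3.4** (finite coercive costs). *Rule (2) holds for all finite, coercive, convex $f$ and $g$ if and only if $D_\tau$ is dense in $\mathbb R^{2n}$.*

**Proof.** For such costs, $f$ and $g^*$ are continuous. If $D_\tau$ is dense and $S_\tau f=S_\tau g$, the inequality in Lemma 2.3(b) extends to all $(a,b)$. This gives $f\ge g$, and by symmetry $f=g$. If $D_\tau$ is not dense, then (10) holds for some $(a,b)$ and $\varepsilon$ with $Z=\mathbb R^n$ and $Z_1=Z_2=\{0\}$. The resulting $f_1$, $f_2$ are finite and coercive. □

## 4 Escape of Hamiltonian trajectories

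We begin with two cases in which the criterion becomes explicit. The first uses the comparison argument of [6, Example 3.5].

**Theorem 4.1** (dimension one). *If $n=1$, then $L$ has the recovery property if and only if no Hamiltonian trajectory escapes in finite time.*

**Proof.** Without escape, $D_\tau=\mathbb R^2$. Conversely, assume the recovery property, and let $(x,y)$ be a trajectory on $[0,T)$. By Theorem 3.2, $D_T$ is dense. So there are trajectories $(x^\pm,y^\pm)$ on $[0,T]$ for which

$$x^-<x<x^+,\qquad y^-<y<y^+$$

at time $0$. The products $(x^\pm-x)(y^\pm-y)$ are nondecreasing, so they remain positive. The inequalities therefore hold on $[0,T)$, and $(x,y)$ is bounded. □

**Theorem 4.2** (power growth). *Let $n$ be arbitrary and $p,r>1$. Suppose that $L$ is convex and, for some $c_1,c_2>0$,*

$$c_1(|x|^p+|v|^r)-c_2\le L(x,v)\le c_2(1+|x|^p+|v|^r).$$

*Then $L$ has the recovery property if and only if $p\le r$.*

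**Proof.** Assumption 2.1 clearly holds. With $q=r/(r-1)$, conjugation in $v$ gives constants $c_3,c_4>0$ such that

$$c_3|y|^q-c_4(1+|x|^p)\le H(x,y)\le c_4(1+|y|^q)-c_3|x|^p .$$

Let $p\le r$. Along a trajectory, $H$ has a constant value $h$, so $|y|^q\le c_5(1+|x|^p)$. From $L(x,\dot x)=\langle y,\dot x\rangle-h$ and Young's inequality, $|\dot x|^r\le c_6(1+|y|^q)$. Hence $|\dot x|\le c_7(1+|x|)$, and the trajectory cannot escape.

Let $p>r$, so that $\sigma=(1/p+1/q)^{-1}>1$. For $m=\langle x,y\rangle$, the subgradient inequalities in (5) give

$$\dot m\ge H(0,y)-H(x,0)\ge c_3(|x|^p+|y|^q)-2c_4\ge c_3|m|^\sigma-2c_4 .$$

If $m(0)$ is large enough, this forces blow-up before time $\tau$. Thus $D_\tau$ misses a nonempty open set. □

In higher dimensions, recovery can coexist with escape from almost every point.

**Theorem 4.3** (recovery despite almost everywhere escape). *For every $n\ge2$ there is a $C^\infty$ convex function $\Phi:\mathbb R^n\to\mathbb R$, with positive definite Hessian, such that $L(x,v)=\frac12|v|^2+\Phi(x)$ satisfies Assumption 2.1 and*

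*(a) $L$ has the recovery property;*

*(b) the Hamiltonian trajectory from Lebesgue-almost every point of $\mathbb R^{2n}$ escapes in finite time.*

For such a Lagrangian, (5) reads $\ddot x=\nabla\Phi(x)$, $y=\dot x$. We build $\Phi$ by adding steep walls around a growing sequence of thin ellipsoids. At each stage, one chosen trajectory runs along the long axis and is delayed, while most others reach the next wall quickly. Nested convex bodies were used to produce other pathologies of convex functions in [1] and [4].

Fix a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$, $\psi'>0$ on $(1,\infty)$, and $\psi'=1$ on $[2,\infty)$. For a solid ellipsoid $Q$, let $d_Q$ be the distance to $Q$, and put $C=Q+\mathbb B$, where $\mathbb B$ is the closed unit ball. The function $\psi\circ d_Q$ is convex, $C^\infty$ and Lipschitz, and it vanishes on $C$. The boundary $\partial C$ is smooth, and its unit normal map $\nabla d_Q$ is injective.

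In the next two lemmas, $\Phi$ is any convex $C^\infty$ function with bounded gradient, so that $\ddot x=\nabla\Phi(x)$ has a complete smooth flow. For $\zeta=(x(0),\dot x(0))$ in $\Omega=\operatorname{int}C\times\mathbb R^n$, let $T(\zeta)\in(0,\infty]$ be the first time at which $x$ meets $\partial C$. When it is finite, set $\nu(\zeta)=\nabla d_Q(x(T(\zeta)))$. The function $T$ is lsc, so both maps are Borel. Call $\zeta$ *regular* if $T(\zeta)<\infty$ and $\langle\dot x(T(\zeta)),\nu(\zeta)\rangle>0$.

**Lemma 4.4** (typical exits). *Let $n\ge2$ and let $e$ be a unit vector. Almost every $\zeta\in\Omega$ is regular and has $\nu(\zeta)\ne\pm e$.*

**Proof.** For two solutions, $|x_1-x_2|^2$ is convex in $t$, because $\nabla\Phi$ is monotone. If both stay in $C$ for $t\ge0$ and $x_1(0)=x_2(0)$, this function is bounded and vanishes at $0$, so it is identically zero. Thus $\{T=\infty\}$ meets each fiber $\{x\}\times\mathbb R^n$ at most once, and it is null by Fubini's theorem.

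Every other exceptional orbit meets the tangent bundle of $\partial C$, or one of the two fibers over the points of $\partial C$ with normal $\pm e$. These manifolds have dimensions $2n-2$ and $n\le2n-2$. Their orbits form smooth images of manifolds of dimension at most $2n-1$, which are null. □

**Lemma 4.5** (ejection along the normal). *Let $\zeta$ be regular, and let $x_\lambda$ be the solution from $\zeta$ for the potential $\Phi+\lambda\,\psi\circ d_Q$. As $\lambda\to\infty$,*

$$\lambda^{-1}x_\lambda(t)\to\tfrac12\big(\max\{0,t-T(\zeta)\}\big)^2\,\nu(\zeta),$$

*uniformly on bounded intervals of $t\ge0$.*

**Proof.** Up to time $T(\zeta)$, the solution does not depend on $\lambda$. Shift time so that $T(\zeta)=0$, fix $N>0$, and write $x=x_\lambda$ and $\nu=\nu(\zeta)$. Let $P$ be the projection onto $Q$ and $c=P(x(0))$. Put

$$x=c+s\nu+w\quad(w\perp\nu),\qquad r=x-P(x),\qquad\kappa=\lambda\psi'(|r|)/|r|,$$

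with $\kappa=0$ if $r=0$. Then $\ddot x=\nabla\Phi(x)+\kappa r$. Initially $s(0)=1$, $w(0)=0$ and $\dot s(0)=\beta>0$. Let $M=|\dot x(0)|+\sup|\nabla\Phi|$.

Since $\nu$ is normal to $Q$ at $c$, we have $\langle r,\nu\rangle\ge s$. If $s\ge0$, then $P(c+s\nu)=c$, and the nonexpansiveness of $I-P$ gives $|r-s\nu|\le|w|$. So, while $s\ge0$,

$$s\le|r|\le s+|w|,\qquad\ddot s\ge\kappa s-M,\qquad|\ddot w|\le\kappa|w|+M.\tag{11}$$

Define $R$ by $\ddot R=\kappa|w|+M$, $R(0)=0$, $\dot R(0)=M$. Let $[0,t_\lambda]$ be the largest initial subinterval of $[0,N]$ on which

$$R\le s,\qquad\dot s\ge\beta/2.\tag{12}$$

On this interval, $s\ge1+\beta t/2$ and $|w|\le R\le s$. Hence (11) gives $\ddot s\ge\frac\lambda2\psi'(1+\beta t/2)-M$, and so

$$\dot s(t)\ge g_\lambda(t):=\beta-Mt+\frac\lambda\beta\,\psi(1+\beta t/2).$$

For large $\lambda$, we have $g_\lambda>\beta/2$ on all of $[0,N]$. Indeed, this is clear for $t\le\beta/(4M)$, and for the remaining $t$ the last term tends to infinity uniformly. Thus $s\ge s_\lambda$ on $[0,t_\lambda]$, where $s_\lambda(t)=1+\int_0^tg_\lambda$ is at least $1$ and tends to infinity for each $t\in(0,N]$.

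Now let $J=\dot Rs-R\dot s$. On $[0,t_\lambda]$,

$$\dot J\le(\kappa R+M)s-R(\kappa s-M)\le2Ms .$$

Since $J(0)=M$ and $s$ increases from $1$, we get $J\le M(1+2N)s$. The derivative of $R/s$ is $J/s^2$, so

$$\frac Rs\le\varepsilon_\lambda:=M(1+2N)\int_0^N\frac{dt}{s_\lambda(t)} .$$

By dominated convergence, $\varepsilon_\lambda\to0$. For large $\lambda$, both inequalities in (12) are therefore strict at $t_\lambda$, which forces $t_\lambda=N$.

For each $t\in(0,N]$, we now have $s\to\infty$ and $|r-s\nu|\le\varepsilon_\lambda s$. Hence

$$\lambda^{-1}\ddot x=\lambda^{-1}\nabla\Phi(x)+\psi'(|r|)\,r/|r|\to\nu$$

pointwise and boundedly. Integrating twice completes the proof. □

**Proof of Theorem 4.3.** Let $\mu$ be the standard Gaussian measure on $\mathbb R^{2n}$. Enumerate the open balls of $\mathbb R^{2n}$ with rational centers and radii as $O_1,O_2,\dots$ We construct ellipsoids $Q_k$, numbers $\lambda_k>0$ and potentials

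$$\Phi_1(x)=\sqrt{1+|x|^2},\qquad\Phi_{k+1}=\Phi_k+\lambda_k\,\psi\circ d_{Q_k}.$$

Let $C_k,\Omega_k,T_k,\nu_k$ be the objects associated with $(\Phi_k,Q_k)$. Start with a ball $Q_1$ so large that $O_1\subset\Omega_1$. We arrange that, for every $k$:

- (i) $C_k\cup k\mathbb B\subset\operatorname{int}C_{k+1}$ and $O_{k+1}\subset\Omega_{k+1}$;
- (ii) $T_{k+1}(\zeta_k)>k$ for some $\zeta_k\in O_k$;
- (iii) $\mu\{\zeta\in\Omega_k\mid T_{k+1}(\zeta)>T_k(\zeta)+2^{-k}\}<2^{-k}$.

Suppose that $\Phi_k$ and $Q_k$ are given. By Lemma 4.4, there is a regular $\zeta_k\in O_k$. Let $e=\nu_k(\zeta_k)$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. By the same lemma, for small $\delta>0$ the set

$$G=\{\zeta\in\Omega_k\ \text{regular}\mid\tfrac12\,4^{-k}|\Pi\nu_k(\zeta)|>\delta\}$$

satisfies $\mu(\Omega_k\setminus G)<2^{-k-1}$. Fix such a $\delta$ and put

$$Q=\{x\mid k^{-4}\langle x,e\rangle^2+\delta^{-2}|\Pi x|^2\le1\}.$$

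We claim that $\lambda_k=\lambda$ and $Q_{k+1}=\lambda Q$ work for all large integers $\lambda$. Condition (i) is clear.

For (ii), apply Lemma 4.5 to $\zeta_k$. On $[0,k]$, the limit curve lies in the segment from $0$ to $\frac12k^2e$, a compact subset of $\operatorname{int}Q$. Thus $x_\lambda([0,k])\subset\lambda Q\subset\operatorname{int}C_{k+1}$ for large $\lambda$.

For (iii), apply the lemma to $\zeta\in G$:

$$\lambda^{-1}\big|\Pi x_\lambda(T_k(\zeta)+2^{-k})\big|\to\tfrac12\,4^{-k}|\Pi\nu_k(\zeta)|>\delta .$$

On $C_{k+1}$ we have $|\Pi x|\le\lambda\delta+1$. So each $\zeta\in G$ satisfies $T_{k+1}(\zeta)\le T_k(\zeta)+2^{-k}$ for all sufficiently large $\lambda$. By dominated convergence, the $\mu$-measure of the points of $G$ violating this inequality tends to zero. This gives (iii) and completes the induction.

Let $\Phi=\lim_k\Phi_k$. By (i), $\Phi=\Phi_k$ on $C_k$, and the interiors of these sets exhaust $\mathbb R^n$. Hence $\Phi$ is finite and $C^\infty$, with $\Phi\ge\Phi_1$ and $\nabla^2\Phi\ge\nabla^2\Phi_1>0$. The Lagrangian $L$ is finite, has bounded level sets, and majorizes $\frac12|v|^2$. So Assumption 2.1 holds and $U=W=\mathbb R^n$. Moreover, $T_k$ is also the first hitting time of $\partial C_k$ for the potential $\Phi$.

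A solution of $\ddot x=\nabla\Phi(x)$ continues as long as $x$ stays bounded, so (ii) gives $\zeta_k\in D_k$. Every nonempty open set contains $O_k$ for arbitrarily large $k$. Thus every $D_\tau$ is dense, and Theorem 3.2 yields (a).

By (iii), the Borel–Cantelli lemma and Lemma 4.4, almost every $\zeta$ satisfies

$$T_{k+1}(\zeta)\le T_k(\zeta)+2^{-k}<\infty$$

for all large $k$. The times $T_k(\zeta)$ then increase to a finite limit, while $|x(T_{k+1}(\zeta))|>k$ by (i). This proves (b). □
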